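\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Trace Reconstruction at Fixed Edit Distance $k$\\ with $n^{k^{o(1)}}$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trace of a binary string is what remains after each bit is deleted independently with probability $q$. Sima and Bruck proved that $n^{O(k)}$ traces determine a string of length $n$ that lies within edit distance $k$ of a known reference. We show that the exponent can be made smaller than any power of $k$. For every fixed $k$ and $q<1$ and all sufficiently large $n$, it suffices to take $n^{C_q4^{\sqrt{\log_2k}}}$ traces, where $C_q$ depends only on $q$. Nothing is assumed about the reference or the locations of the edits. An exponent of the same form suffices to distinguish two strings that differ in $k$ bursts of any fixed length. The main tool is a lemma that uses statistics of second and third order to limit the cancellation among several clusters of edits, however many edits each cluster holds.
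\end{abstract}

\section{Introduction}\label{sec:intro}
A deletion channel removes each bit of its input independently with probability $q$ and outputs the surviving bits in order. The output is called a trace. In trace reconstruction, one observes independent traces of an unknown string $\bx\in\{0,1\}^n$ and wants to identify $\bx$ from as few of them as possible. Throughout, $q<1$ is a known constant.

The problem goes back to \cite{Lev,Batu}. For worst-case strings, the upper bound was lowered from $\exp(\tilde O(n^{1/2}))$ \cite{HMPW} to $\exp(O(n^{1/3}))$ \cite{DOS,NP} and then to $\exp(\tilde O(n^{1/5}))$ \cite{ChaseU}. Burudgunte, Valiant, and Wang \cite{BVW} recently obtained a quasipolynomial bound, which was sharpened to $\exp((\log n)^{3+o(1)})$ in \cite{OAIU}. In the other direction, the lower bound $\tilde\Omega(n^{3/2})$ of \cite{ChaseL} has been raised to $n^{\Omega(\log\log n)}$ \cite{OAIL}. Polynomially many traces can therefore suffice only when something is known about $\bx$ in advance.

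A natural form of such knowledge, familiar from genome resequencing, is a reference string $\by\in\{0,1\}^n$ that is close to $\bx$. Let $\cB_k(\by)$ be the set of length $n$ strings that arise from $\by$ by at most $k$ deletions and at most $k$ insertions. We say that these strings are within edit distance $k$ of $\by$. Strings at Hamming distance $k$ can be distinguished with $n^{O(k)}$ traces \cite{KMMP}. Answering a question from \cite{GSZ,DRRS}, Sima and Bruck \cite{SB21} proved the same bound for edit distance. To our knowledge, this is still the best bound for fixed $k$, even for Hamming distance.

The linear exponent has a number theoretic origin. The proof in \cite{SB21} marks the occurrences of a suitable word in the two strings and finds a power sum of degree $O(k)$ on which the two sets of marks disagree. Each unit of degree costs a factor $n^{O(1)}$ in traces. By the pigeonhole principle, there are distinct sets of $O(r^2)$ integers whose power sums agree up to degree $r$ \cite{Borwein}. After a dilation, their indicator strings show that this approach needs degree $\Omega(\sqrt k)$. Even showing that degree $o(k)$ is always enough would give a superlinear lower bound on the size of such sets, which is not known for the Prouhet--Tarry--Escott problem. See \cite{GSZ} for more on this connection.

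Our main result is that neither obstacle applies to the sample complexity itself, whose exponent is at most $k^{o(1)}$.

\begin{theorem}\label{thm:main}
For every $q\in[0,1)$ there is a constant $C_q$ with the following property. Fix $k\ge1$ and let $n\ge n_0(k,q)$. Given any $\by\in\{0,1\}^n$, every $\bx\in\cB_k(\by)$ can be recovered with probability at least $1-e^{-n}$ from
\[
n^{C_q\,4^{\sqrt{\log_2k}}}
\]
independent traces. In particular, this many traces distinguish any two distinct strings within edit distance $k$.
\end{theorem}

The exponent in fact depends only on the number of places where the strings differ, as long as the change at each place has bounded length. Call $\bx$ and $\by$ \emph{$(\kappa,b)$-close} if
\begin{equation}\label{eq:close}
\bx=\bc_0\bu_1\bc_1\cdots\bu_\kappa\bc_\kappa,\qquad \by=\bc_0\bv_1\bc_1\cdots\bv_\kappa\bc_\kappa,
\end{equation}
where any factor may be empty and all $\bu_i,\bv_i$ have length at most $b$. Write $\Delta(\bx,\by)$ for the total variation distance between a trace of $\bx$ and a trace of $\by$.

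\begin{theorem}\label{thm:tv}
For every $q\in[0,1)$ there is a constant $C'_q$ with the following property. Fix positive integers $\kappa,b,H$ with $\kappa\le3^{H(H+1)/2}$. If $n$ is sufficiently large in terms of $\kappa,b,H,q$, then all distinct $(\kappa,b)$-close strings $\bx,\by\in\{0,1\}^n$ satisfy
\[
\Delta(\bx,\by)\ge n^{-C'_qH3^H}.
\]
\end{theorem}

\begin{remark}
For $n<n_0(k,q)$ one can wait for a trace without deletions. So the bound of Theorem \ref{thm:main} holds for all $n$ after multiplication by a factor depending on $k$ and $q$. We do not estimate this factor, and we claim no improvement when $k$ grows with $n$ at a specified rate. The results concern the number of traces and not the decoding time.
\end{remark}

The proof groups the positions where the strings disagree into clusters. For the innermost clusters we use non-periodic words and power sums, following \cite{SB21,SB20}. We then pass to larger clusters by taking double and triple products of the current statistic. The idea of iterating such products is due to \cite{BVW}. There, one round roughly squares the length of the window and raises the signal to a constant power. About $\log\log n$ rounds are needed, which leads to a superpolynomial bound. Our new ingredient is a round that crosses an \emph{arbitrary} range of scales. If the disagreements form $m$ clusters and one of them is detected, then some double or triple product has a large power sum of degree less than $2m$. The signal is cubed and loses a further factor $n^{O(m)}$. If instead there are many clusters, then one of them contains a small fraction of the edits, and we recurse on it. Balancing the two cases leaves only $O(\sqrt{\log k})$ rounds.

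Section \ref{sec:lemmas} sets up the statistics and presents the lemmas. Section \ref{sec:main} derives the two theorems. The central lemma, on merging clusters, is proved in Section \ref{sec:merge}, and Section \ref{sec:concl} lists some remaining questions.

\section{Proof Techniques and Lemmas}\label{sec:lemmas}
Fix $\kappa,b,q$, and put $p=1-q$, $B=\kappa b$, and $\ell=2B+1$. We work with an infinite sequence of pairs of distinct $(\kappa,b)$-close strings $\bx,\by\in\{0,1\}^n$, where $n\to\infty$. Every object may depend on $n$ unless it is called a constant. Implied constants may depend on all constants in play. A quantity is \emph{negligible} if it is $O(n^{-R})$ for every constant $R$.

\emph{All conclusions are asserted after passing to a subsequence.} Thus we may assume that a quantity with boundedly many possible values is constant. We may also assume that $\log_n(1+L)$ converges for each of the finitely many distances $L$ that we single out.

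Extend both strings to $\mathbb Z$ by zeros, and let $D=\{t:x_t\ne y_t\}$. We assume that
\begin{equation}\label{eq:pad}
\diam D\le\sqrt n,\qquad D\subseteq[n/3,\,2n/3],
\end{equation}
which will be arranged by padding. The \emph{break points} are the $\kappa$ positions of $\by$ that immediately follow $\bc_0,\ldots,\bc_{\kappa-1}$ in \eqref{eq:close}. They form a set $E$. On any interval at distance more than $b$ from $E$, we have $y_t=x_{t+\sigma}$ for a single \emph{shift} $\sigma$ with $|\sigma|\le B$.

\subsection{Statistics that can be read from traces}
For a finite string $\mathbf s$ and a word $\bv\in\{0,1\}^L$, define
\[
S_{\mathbf s,\bv}(z_1,\ldots,z_L)=\sum_{0=i_0<i_1<\cdots<i_L\le|\mathbf s|}\ \prod_{a=1}^L\one_{s_{i_a}=v_a}\,z_a^{\,i_a-i_{a-1}-1},
\]
with $0^0=1$. We use the following identity.

\begin{lemma}[{\cite[Proposition 4.1]{ChaseU}}]\label{lem:identity}
If $\tilde X$ is a trace of $\bx$, then for all complex $z_1,\ldots,z_L$,
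\[
\mathbb E\,S_{\tilde X,\bv}\Big(\frac{z_1-q}{p},\ldots,\frac{z_L-q}{p}\Big)=p^LS_{\bx,\bv}(z_1,\ldots,z_L).
\]
\end{lemma}

Let $W=n^\theta$ for a constant $\theta\in(0,1)$. A \emph{kernel of width $W$} is a smooth function $\varphi:\mathbb R\to\mathbb R$, supported within distance $O(W)$ of $0$, such that $\|\varphi^{(r)}\|_\infty=O(W^{-3r/4})$ for every constant $r\ge0$.

A \emph{statistic} $f$ assigns a sequence $f_\bx:\mathbb Z\to\mathbb R$ to each string $\bx$. It is built by a constant number of applications of two rules.
\begin{enumerate}
\item For $\bw\in\{0,1\}^\ell$, the indicator $f_\bx(t)=\one_\bw(\bx)_t$ of the event $(x_t,\ldots,x_{t+\ell-1})=\bw$ is a statistic of \emph{degree} $1$ and \emph{span} $\ell$.
\item If $f$ has degree $d$ and $\varphi_1,\varphi_2$ are kernels, then for $\nu\in\{2,3\}$,
\begin{equation}\label{eq:rule}
f'_\bx(t)=f_\bx(t)\prod_{a=1}^{\nu-1}\Big(\sum_{l\in\mathbb Z}\varphi_a(l)f_\bx(t+l)\Big)
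\end{equation}
is a statistic of degree $\nu d$. Its span is that of $f$ plus the largest support radius of the kernels used.
\end{enumerate}
The value $f_\bx(t)$ depends only on the bits whose distance from $t$ is at most the span. A statistic of degree $d$ is bounded by $O(n^{d-1})$.

The next lemma shows that a gap in a power sum of a statistic forces a gap between the trace distributions. It is important that $\ell$ does not enter the exponent. The last step of the proof is an analytic continuation argument of Narayanan, reported in \cite{ChaseU} and also used in \cite{SB21}. A related expansion into damped exponentials appears in \cite{OAIU}.

\begin{lemma}\label{lem:estimate}
There is $c_q\in(0,1]$, depending only on $q$, such that for every statistic $f$ of degree $d$ and every constant integer $j\ge0$,
\[
\Big|\sum_tt^j\big(f_\bx(t)-f_\by(t)\big)\Big|\le O\big(n^{j+2d}\Delta(\bx,\by)^{c_q}\big)+\text{negligible}.
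\]
\end{lemma}
\begin{proof}
Unfolding \eqref{eq:rule} turns the sum into
\[
\sum_{i_1,\ldots,i_d}i_1^{\,j}\prod_{(a,a')}\varphi_{aa'}(i_{a'}-i_a)\Big(\prod_{a=1}^d\one_\bw(\bx)_{i_a}-\prod_{a=1}^d\one_\bw(\by)_{i_a}\Big),
\]
where $(a,a')$ runs over the edges of a tree on $\{1,\ldots,d\}$. The span is $o(n)$, so by \eqref{eq:pad} we may keep only the tuples whose windows $[i_a,i_a+\ell-1]$ all lie in $[1,n]$.

Sort the $i_a$, breaking ties by index. The \emph{type} of a tuple records this order and the consecutive differences, each truncated at $\ell$. There are $O(1)$ types, and we fix one. Overlapping windows either impose contradictory conditions, in which case the type contributes nothing, or fuse into $r\le d$ words $\bw^1,\ldots,\bw^r$ placed disjointly in this order. A tuple of the type is then described by the gaps $g_1,\ldots,g_r\ge0$ in front of these words. Each of $i_1$ and $i_{a'}-i_a$ has the form $\pm(c+G)$, where the sign and $c=O(1)$ are fixed and $G$ is the sum of a fixed set of gaps.

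For a kernel of width $W$, Fourier inversion of $G\mapsto e^{G/W}\varphi(\pm(c+G))$ gives
\[
\varphi(\pm(c+G))=\int_{\mathbb R}e^{(-1/W+\ii\theta)G}\psi(\theta)\,d\theta,\qquad \psi(\theta)=O\big(W(1+|\theta|W^{3/4})^{-R}\big)
\]
for every constant $R$. Hence $\|\psi\|_1=O(n)$, and restricting the integral to $|\theta|\le W^{-2/3}$ causes a negligible error for $G\ge0$. By Cauchy's formula,
\[
(c+G)^j=\frac{j!\,n^j}{2\pi\ii}\oint_{|\lambda|=1}e^{\lambda(c+G)/n}\lambda^{-j-1}\,d\lambda .
\]
So, up to a negligible error, the weight of a tuple is a mixture of products $z_1^{g_1}\cdots z_r^{g_r}$ with respect to a complex measure of total variation $O(n^{j+d})$. Here each $z_a$ equals $\exp(-\sigma+\ii\theta+O(1/n))$ with $0\le\sigma=o(1)$ and $|\theta|\le d\sigma^{2/3}$. For large $n$,
\[
\Big|\frac{e^{-\sigma+\ii\theta}-q}{p}\Big|^2=1-\frac{2\sigma}{p}+O(\sigma^2+\theta^2)\le1 .
\]
Therefore $|z_a|^n$ and $|(z_a-q)/p|^n$ are both $O(1)$.

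Fix $z_1,\ldots,z_r$ and let $\bv=\bw^1\cdots\bw^r$. In $S_{\bx,\bv}-S_{\by,\bv}$, give the first letter of $\bw^a$ the variable $z_a$, and give all remaining letters a common variable $z$. Call the resulting polynomial $F(z)$. The quantity being mixed is $F(0)$. Summing geometric series over the gaps that carry $z$ shows that $F(z)=O(n^d)$ on the disk $|z|\le1-p/4$. On the smaller disk $|z-q|\le p/2$, the same computation bounds the random variable in Lemma \ref{lem:identity} by $O(n^d)$, so $F(z)=O(n^d\Delta(\bx,\by))$ there.

Since $\log|F|$ is subharmonic, it follows that $F(0)=O(n^d\Delta(\bx,\by)^{c_q})$. Here $c_q=1$ if $0$ lies in the smaller disk. Otherwise $c_q$ is the harmonic measure, seen from $0$, of the smaller circle in the region between the two circles.
\end{proof}

\subsection{Clusters}
For $K\subseteq D$, let $\bx^K$ be the string $\bx$ with the bits in $K$ flipped, so that $\bx^D=\by$. Put
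\[
\partial_Kf=f_\bx-f_{\bx^K}.
\]
If $K$ is split into parts whose mutual distances exceed twice the span of $f$, then $\partial_Kf$ is the sum of the corresponding sequences for the parts.

Let $\beta\in[0,1/2]$ be a constant. A nonempty set $K\subseteq D$ is a \emph{$\beta$-cluster} if
\[
\diam K\le n^{\beta+o(1)}\qquad\text{and}\qquad\dist(K,D\setminus K)\ge n^{\beta+\Omega(1)}.
\]
Its \emph{weight} is the number of break points within distance $n^{\beta+o(1)}$ of it. For a constant $a$, a statistic $f$ of span at most $n^{\beta+o(1)}$ \emph{$a$-detects} the $\beta$-cluster $K$ if there are $t_0\in K$ and a constant integer $j\ge0$ with
\begin{equation}\label{eq:detect}
\Big|\sum_t\Big(\frac{t-t_0}{n^\beta}\Big)^j\partial_Kf(t)\Big|\ge n^{-a}.
\end{equation}
The constant $j$ may be arbitrarily large, and it will never enter an exponent of our final bound. We can therefore count sign changes, as in \cite{SB20,SB21,GSZ}, without paying for their number.

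\begin{lemma}\label{lem:base}
Let $K$ be a $\beta$-cluster. Suppose that $\beta=0$, or that some point of $K$ has distance at least $n^{\beta-o(1)}$ from $E$. Then some statistic of degree $1$ $1$-detects $K$.
\end{lemma}
\begin{proof}
Fix $t_0\in K$, put $\rho=n^\beta+\diam K+\log n=n^{\beta+o(1)}$, and let $I$ be the set of integers within $3\rho$ of $t_0$. The strings $\bx^K$ and $\by$ agree within distance $4\rho$ of $t_0$. For $\bw\in\{0,1\}^\ell$, define the integer sequences
\[
h_\bw=\one_\bw(\bx)-\one_\bw(\bx^K),\qquad C_\bw(t)=\sum_{i\le t}h_\bw(i).
\]
If some $h_\bw$ has nonzero sum, then \eqref{eq:detect} holds with $j=0$. So assume that every $C_\bw$ vanishes outside $I$. It is enough to find $\bw$ and a polynomial $\Pi(t)=\pm\prod_a\frac{t-\theta_a}{\rho}$, with $O(1)$ roots $\theta_a$, all within $3\rho$ of $t_0$, such that
\begin{equation}\label{eq:goal}
\sum_t\Pi(t)C_\bw(t)\ge n^{-o(1)}.
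\end{equation}
Indeed, let $P$ be the polynomial with $P(t+1)-P(t)=\Pi(t)$ and $P(t_0)=0$. Its coefficients in the variable $(t-t_0)/\rho$ are $O(\rho)$, and $\sum Ph_\bw=-\sum\Pi C_\bw$. So for some bounded $j$, the left side of \eqref{eq:detect} is at least $n^{-\beta-o(1)}\ge n^{-1}$.

For $\lambda\ge\ell+b$, a \emph{$\lambda$-segment} is a maximal subinterval of $I$ at distance more than $\lambda$ from $E$. There are at most $\kappa+1$ of them, and they miss $O(\lambda)$ points of $I$. On a segment with shift $\sigma$ we have $h_\bw(t)=\one_\bw(\bx)_t-\one_\bw(\bx)_{t+\sigma}$. By telescoping, on this segment
\begin{equation}\label{eq:telescope}
C_\bw(t)=\text{const}-\sum_{i=1}^{\sigma}\one_\bw(\bx)_{t+i}\quad(\sigma\ge0),\qquad
C_\bw(t)=\text{const}+\sum_{i=0}^{|\sigma|-1}\one_\bw(\bx)_{t-i}\quad(\sigma<0).
\end{equation}
Taking $\lambda=\ell+b$ shows that $C_\bw=O(1)$ everywhere.

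Call $\bw$ \emph{non-periodic} if it has no period in $\{1,\ldots,B\}$. Two occurrences of such a word start more than $B$ apart. By \eqref{eq:telescope}, $C_\bw$ then takes at most two consecutive integer values on each $(\ell+b)$-segment, so it does not change sign there. We can thus choose $\Pi$, with half-integer roots within $O(1)$ of $E$, so that $\Pi C_\bw\ge0$ everywhere. If $h_\bw(t)\neq0$, then $C_\bw(t)$ or $C_\bw(t-1)$ is nonzero. This proves \eqref{eq:goal} whenever
\begin{equation}\label{eq:win}
\text{some non-periodic $\bw$ has $h_\bw(t)\ne0$, where $\beta=0$ or $\dist(t,E)\ge n^{\beta-o(1)}$.}
\end{equation}

Suppose that $\beta=0$. The windows $\bw$ of $\bx$ and $\bw'$ of $\bx^K$ that end at $\min K$ differ only in their last letter. As observed in \cite{Robson}, one of them is non-periodic: periods $r,r'\le B$ would give
\[
w_\ell=w_{\ell-r}=w_{\ell-r-r'}=w_{\ell-r'}=w'_\ell .
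\]
So \eqref{eq:win} holds.

Now suppose that $\beta>0$, and let $t^*\in K$ be the point far from $E$. Put $\Lambda=\min\{\rho,\dist(t^*,E)\}$ and $\lambda=\Lambda(\Lambda/\rho)^\kappa/\log n$. Both are $n^{\beta+o(1)}$. If a non-periodic word $\bw$ occurs in $\bx$ at a point $t$ of a $\lambda$-segment with nonzero shift, then $h_\bw(t)=1$ and \eqref{eq:win} holds. So assume that, on each $\lambda$-segment $J$ with nonzero shift, every window of $\bx$ starting in $J$ has a period at most $B$.

By the Fine--Wilf theorem \cite{FW}, a word of length at least $r+r'$ with periods $r$ and $r'$ has period $\gcd(r,r')$. Consecutive windows overlap in $2B$ letters, so all windows starting in $J$ have the same least period $r_J\le B$. Hence, for \emph{every} $\bw$, the restriction of $\one_\bw(\bx)$ to $J$ is zero or is the indicator of one residue class modulo $r_J$. By \eqref{eq:telescope}, $C_\bw$ takes at most two consecutive values on $J$, apart from $B$ points at each end. On segments with zero shift it is constant. There is a break point between any two segments. We can therefore choose $\Pi$, with at most $\kappa$ roots, all in $E\cap I$, so that $\Pi C_\bw\ge0$ outside a set of $O(\lambda)$ points.

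Apply this to the window $\bw$ of $\bx$ that starts at $t^*$, for which $h_\bw(t^*)=1$. The segment $J$ containing $t^*$ then has nonzero shift, and $h_\bw(t)=1$ for all $t\equiv t^*\pmod{r_J}$ with $|t-t^*|\le\Lambda/4$. So $C_\bw$ is nonzero at $\Omega(\Lambda)$ points near $t^*$, at each of which $|\Pi|\ge(\Lambda/2\rho)^\kappa$. Since $\Pi C_\bw=O(1)$ on $I$,
\[
\sum_t\Pi(t)C_\bw(t)\ge\Omega\big(\Lambda(\Lambda/\rho)^\kappa\big)-O(\lambda)\ge1 .\qedhere
\]
\end{proof}

The following lemma is the heart of the paper. It replaces the uncontrolled degree $j$ in \eqref{eq:detect} by a degree that depends only on the number of clusters. We prove it in Section \ref{sec:merge}.

\begin{lemma}\label{lem:merge}
Let $K_1,\ldots,K_m$ be disjoint $\beta$-clusters with union $K$, where $m$ is a constant. Suppose that a statistic $f$ of degree $d$ $a$-detects $K_1$. Then for every constant $\epsilon>0$ there are a statistic $f'$, of degree at most $3d$ and span $O(n^{\beta+\epsilon})$, and an integer $0\le j<2m$ such that
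\[
\Big|\sum_tt^j\,\partial_Kf'(t)\Big|\ge n^{-(3a+d+4m+2)}.
\]
\end{lemma}

We combine the last two lemmas by induction on the weight.

\begin{lemma}\label{lem:induction}
Let $H\ge1$ be a constant integer, let $\epsilon>0$ be a constant, and let $K$ be a $\beta$-cluster of weight at most $3^{H(H+1)/2}$. Then there are a statistic $f$, of degree at most $3^H$ and span $O(n^{\beta+\epsilon})$, and an integer $0\le j<2\cdot3^H$ such that
\[
\Big|\sum_tt^j\,\partial_Kf(t)\Big|\ge n^{-7H3^H}.
\]
\end{lemma}
\begin{proof}
Let $L$ be the least integer such that $K$ is covered by $3^H$ intervals of $L$ consecutive integers. Write $L=n^{\alpha+o(1)}$, so that $0\le\alpha\le\beta$. Grouping the intervals whose distance is at most $n^{\alpha+o(1)}$ partitions $K$ into $\alpha$-clusters $K_1,\ldots,K_m$ with $m\le3^H$.

We claim that one of these is $a$-detected by a statistic of degree at most $3^{H-1}$, where $a=(7H-5)3^{H-1}$. Lemma \ref{lem:merge} then finishes the proof, because
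\[
3a+3^{H-1}+4\cdot3^H+2\le7H3^H.
\]

Write $1+\max_{t\in K}\dist(t,E)=n^{\alpha'+o(1)}$. If $\alpha'\ge\alpha$, the claim follows from Lemma \ref{lem:base}. So let $\alpha'<\alpha$. Call two break points equivalent if their distance is at most $n^{\alpha-\Omega(1)}$, and assign each point of $K$ to the class of a nearest break point. This partitions $K$ into nonempty sets $K'_1,\ldots,K'_r$ at mutual distance at least $n^{\alpha-o(1)}$. Their diameters are at most $n^{\beta'}$ for some constant $\beta'\in(\alpha',\alpha)$, so $r>3^H$ by the minimality of $L$.

Each $K'_i$ is a $\beta'$-cluster of positive weight, and these weights sum to at most the weight of $K$. This is impossible for $H=1$, which settles the base case. For $H\ge2$, one of the sets, say $K'_1$, has weight at most $3^{H(H-1)/2}$. By induction, there are a statistic $f$ of degree at most $3^{H-1}$ and span at most $n^{\alpha-\Omega(1)}$, and an integer $j<2\cdot3^{H-1}$, with
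\[
\Big|\sum_tt^j\partial_{K'_1}f(t)\Big|\ge n^{-7(H-1)3^{H-1}}.
\]

Each $K'_i$ lies in a single $K_c$. Relabel so that $K_1=K'_1\cup\cdots\cup K'_{r'}$, and choose $t_i\in K'_i$. The distances among $t_1,\ldots,t_{r'}$ are all $n^{\alpha+o(1)}$. For a constant integer $R$, let
\[
U(t)=\prod_{i=2}^{r'}\bigg(1-\Big(\frac{t-t_1}{t_i-t_1}\Big)^R\bigg)^R .
\]
There is a constant $c>0$, independent of $R$, such that $U=1+O(n^{-cR})$ on the support of $\partial_{K'_1}f$, and $U=O(n^{-cR})$ on the support of $\partial_{K'_i}f$ for $2\le i\le r'$. For large $R$ it follows that
\[
\Big|\sum_tt^jU(t)\,\partial_{K_1}f(t)\Big|\ge\tfrac12n^{-7(H-1)3^{H-1}}.
\]
As a polynomial in $(t-t_1)/n^\alpha$, the product $t^jU(t)$ has constant degree and coefficients of size at most $n^{j+o(1)}$. Since $7(H-1)3^{H-1}+j\le a-1$, one of its monomials shows that $f$ $a$-detects $K_1$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:tv}}\label{sec:main}
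We first prove Theorem \ref{thm:tv} with $C'_q=36/c_q$. Suppose that it fails for some $\kappa,b,H$. Then for infinitely many $N$ there are distinct $(\kappa,b)$-close strings of length $N$ whose trace distributions are at distance less than $N^{-C'_qH3^H}$. Add $N^2$ zeros at both ends of both strings. This does not increase the distance, since the traces of the added blocks can be simulated. The new strings $\bx,\by$ are still $(\kappa,b)$-close, have length $n=2N^2+N\le N^3$ for $N\ge3$, and satisfy \eqref{eq:pad}. Moreover,
\[
\Delta(\bx,\by)^{c_q}\le n^{-12H3^H}.
\]

The set $D$ is a $\frac12$-cluster of weight at most $\kappa$, and $\partial_Df=f_\bx-f_\by$. Apply Lemma \ref{lem:induction} to $D$, and then apply Lemma \ref{lem:estimate} to the resulting statistic. Along a subsequence we obtain
\[
n^{-7H3^H}\le O\big(n^{4\cdot3^H-12H3^H}\big)+\text{negligible},
\]
which is false for large $n$. This proves Theorem \ref{thm:tv}.

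We turn to Theorem \ref{thm:main}. Any two strings in $\cB_k(\by)$ have a common subsequence of length at least $n-2k$, so they are $(4k,1)$-close. Let $H=\lceil\sqrt{2\log_3(4k)}\,\rceil$ and $\varepsilon=n^{-C'_qH3^H}$. By Theorem \ref{thm:tv}, for each pair of distinct candidates there is a set of traces whose probabilities under the two candidates differ by at least $\varepsilon$. There are at most $4^n$ pairs. By Hoeffding's inequality, $O(n/\varepsilon^2)$ traces estimate the probabilities of all these sets to within $\varepsilon/3$, except with probability $e^{-n}$. The true string is then the only candidate that matches every estimate to within $\varepsilon/3$. Finally,
\[
3^{\sqrt{2\log_3k}}=2^{\sqrt{2\log_23}\,\sqrt{\log_2k}}\qquad\text{and}\qquad\sqrt{2\log_23}<2,
\]
so $H3^H$ is at most an absolute constant times $4^{\sqrt{\log_2k}}$. This proves Theorem \ref{thm:main}.

\section{Proof of Lemma \ref{lem:merge}}\label{sec:merge}
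We choose a band of frequencies on which the difference made by each cluster has a Fourier transform of essentially constant size, and we divide the surrounding signal by this transform. If all second order power sums are small, the quotient must be close to an imaginary constant on the positive half of the band. In that case a third order power sum is large.

\subsection{Choice of scales}
Choose $t_c\in K_c$, where $t_1$ is the point that witnesses \eqref{eq:detect}, with degree $j_0$. Put
\[
h_c(i)=\partial_{K_c}f(t_c+i),\qquad s_c(i)=f_\bx(t_c+i)+f_{\bx^K}(t_c+i),\qquad\mu_{c,j}=\sum_ii^jh_c(i).
\]
These are real. We have $s_c=O(n^{d-1})$ and $\|h_c\|_1\le n^d$, and $h_c$ is supported on $|i|\le n^{\beta+o(1)}$. By a diagonal argument, assume that $\log_n|\mu_{c,j}|$ has a limit in $[-\infty,\infty)$ for all $c$ and $j$. Call $c$ \emph{active} if one of its limits is finite. The index $1$ is active.

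Take a constant $\gamma>0$ so small that $3\gamma j_0<1$, that $2\gamma\le\min\{\epsilon,1/2\}$, and that $|t_c-t_{c'}|\ge n^{\beta+2\gamma}$ for $c\ne c'$. Set
\[
\xi_0=n^{-\beta-\gamma},\qquad W=n^{\beta+4\gamma/3},\qquad\delta=n^{-\gamma/3}.
\]
Then $\xi_0\le W^{-3/4}$, $\ 1/(\xi_0W)=\delta$, and $W\le\delta|t_c-t_{c'}|$ for $c\neq c'$.

For large $n$ we have $|\mu_{c,j}|\xi_0^j\le n^{d-\gamma j/2}$ for all $j$. So for active $c$, the quantity $\lim\log_n(|\mu_{c,j}|\xi_0^j)$ attains a maximum over $j$. By avoiding countably many values of $\gamma$, we make the maximizer $j_c$ unique. Let $A_c=|\mu_{c,j_c}|\xi_0^{j_c}$, which lies between two constant powers of $n$. The hypothesis gives
\begin{equation}\label{eq:A1}
A_1\ge n^{-a-\gamma j_0}.
\end{equation}

Write $e_\xi(l)=e^{-\ii\xi l}$ and $\hat h(\xi)=\sum_lh(l)e_\xi(l)$. In the power series of $\hat h_c$, the term of index $j_c$ dominates when $|\xi|$ is comparable to $\xi_0$. Hence, for active $c$ and every constant $r$,
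\begin{equation}\label{eq:unit}
|\hat h_c(\xi)|=\Theta(A_c),\qquad\hat h_c^{(r)}(\xi)=O(A_c\xi_0^{-r})\qquad(\xi_0/4\le|\xi|\le4\xi_0).
\end{equation}

The \emph{band} is the set $\xi_0\le|\xi|\le2\xi_0$. Let $\xi_1,\ldots,\xi_\nu$ lie in the band, where $\nu\le3$. Let $G$ be a smooth function whose partial derivatives of each order $r\ge0$ are $O(\Gamma W^{-r})$ on $[-W,W]^\nu$. Then for active $c$,
\begin{equation}\label{eq:taylor}
\sum_{i_1,\ldots,i_\nu}G(i_1,\ldots,i_\nu)\prod_{v=1}^\nu h_c(i_v)e_{\xi_v}(i_v)=G(0)\prod_{v=1}^\nu\hat h_c(\xi_v)+O(\delta\,\Gamma A_c^\nu).
\end{equation}
To see this, expand $G$ at $0$ to a large constant order $R$. By \eqref{eq:unit}, the terms of order $r\ge1$ contribute $O(\delta^r\Gamma A_c^\nu)$. The remainder contributes $O(\Gamma n^{\nu d-\gamma R/2})$, which is smaller when $R$ is large.

A \emph{test function} is a smooth $g:\mathbb R\to\mathbb C$, supported within $O(W)$ of $0$, with $\|g^{(r)}\|_\infty=O(W^{-r})$ for every constant $r\ge0$. An estimate that holds for every choice of test functions and frequencies is automatically uniform over any family with common implied constants, because we can select a nearly worst member for each $n$. We write $g^-(l)=g(-l)$, and we fix a real even test function $\omega$ with $\omega(0)=1$.

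\subsection{The sums of second and third order}
Let $\varphi=e_\xi g$, where $\xi$ is in the band and $g$ is a test function. Let $P$ be a polynomial of degree less than $2m$ with coefficients $O(n^{2m})$. For $\nu\in\{2,3\}$, define $f'$ by \eqref{eq:rule} with every kernel replaced by $\varphi$, and put
\[
Q_\nu=\sum_tP(t)\,\partial_Kf'(t).
\]
The real and imaginary parts of $\varphi$ are kernels of width $W$. So $f'$ is a combination, with coefficients of modulus one, of at most four statistics of the degree and span allowed in the lemma. \emph{Assume that the lemma fails.} Then for all such choices,
\begin{equation}\label{eq:small}
Q_2=O(\eta)\quad\text{and}\quad Q_3=O(\eta),\qquad\text{where }\eta=n^{-3a-d-2m-2}.
\end{equation}

Let $P_c(i)=P(t_c+i)$ and $\|P_c\|=\max_{|i|\le W}|P_c(i)|$. Since the degree is bounded, $P_c^{(r)}=O(\|P_c\|W^{-r})$ within distance $O(W)$ of $0$. In this range around $t_c$ we have $f_\bx=(s_c+h_c)/2$ and $f_{\bx^K}=(s_c-h_c)/2$. Hence $Q_\nu=\sum_cQ_{\nu,c}$, where
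\begin{align}
Q_{2,c}&=\frac12\sum_{i,j}P_c(i)\varphi(j-i)\big(h_c(i)s_c(j)+s_c(i)h_c(j)\big),\label{eq:Q2}\\
Q_{3,c}&=\frac14\sum_{i_1,i_2,i_3}P_c(i_1)\varphi(i_2-i_1)\varphi(i_3-i_1)\,(hhh+hss+shs+ssh).\label{eq:Q3}
\end{align}
Here $hss$ stands for $h_c(i_1)s_c(i_2)s_c(i_3)$, and similarly for the other terms.

In each term, a copy of $h_c$ is summed against a function whose $r$-th derivative is $O(n^{C}\xi_0^r)$, with $C$ independent of $r$. If $c$ is inactive, all $\mu_{c,j}$ are negligible, so Taylor expansion shows that $Q_{2,c}$ and $Q_{3,c}$ are negligible. From now on we consider only the contributions of active indices.

We next divide $s_c$ by $h_c$. Fix a smooth, real, even function $\chi$ that equals $1$ for $1/2\le|z|\le3$ and vanishes outside $1/4\le|z|\le4$. Let $\psi_c$ be the real sequence with $\hat\psi_c(\theta)=\chi(\theta/\xi_0)/\hat h_c(\theta)$ on $[-\pi,\pi]$. By \eqref{eq:unit} and two integrations by parts, $\|\psi_c\|_1=O(1/A_c)$. Put
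\[
u_c=\psi_c*s_c,\qquad Y_{c,\xi}(g)=\sum_lu_c(l)e_\xi(l)g(l).
\]
The sequence $u_c$ is real and bounded by $O(n^{d-1}/A_c)$.

For a test function $g$ and $\xi$ in the band, the sum $\sum_l(s_c-h_c*u_c)(l)\,e_\xi(l)g(l)$ is negligible. Indeed, it is the sum of $s_c$ against the sequence with Fourier transform $(1-\chi(\theta/\xi_0))\hat g(\theta+\xi)$. This transform vanishes for $|\theta+\xi|\le\xi_0/2$. Elsewhere it is negligible together with its first two derivatives, because $\xi_0W=n^{\gamma/3}$. So the sequence has negligible $\ell^1$ norm. Applying this to one variable at a time, we may replace every $s_c$ in \eqref{eq:Q2} and \eqref{eq:Q3} by $h_c*u_c$. The resulting errors are negligible, and we omit them below.

\subsection{What the second order sums imply}
Let $\pi_c=\prod_{c'\ne c}(t_c-t_{c'})^2\ge1$, the product being over all other indices. We claim that for every active $c$, every $\xi$ in the band, and all test functions $g_1,g_2$ with $g_1(0)=g_2(0)$,
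\begin{equation}\label{eq:boot}
\pi_cA_c^2\,\big|Y_{c,\xi}(g_1)+Y_{c,-\xi}(g_2)\big|=O(Z)
\end{equation}
holds with $Z=\eta$. It holds trivially when $Z$ is a large constant power of $n$. We show that if it holds with $Z$, then it holds with $\eta+\delta Z$. A constant number of iterations then proves the claim.

Substituting $h_c*u_c$ into \eqref{eq:Q2} gives
\[
2Q_{2,c}=\sum_{i,j}h_c(i)h_c(j)e_\xi(j-i)\,G_c(i,j),
\]
where
\[
G_c(i,j)=Y_{c,\xi}\big(l\mapsto P_c(i)\,g(j-i+l)\big)+Y_{c,-\xi}\big(l\mapsto P_c(i+l)\,g(j-i-l)\big).
\]
The two functions of $l$ agree at $l=0$, and so do all their derivatives with respect to $i$ and $j$. By \eqref{eq:boot}, the function $G_c$ therefore meets the hypothesis of \eqref{eq:taylor} with $\Gamma=Z\|P_c\|/(\pi_cA_c^2)$. Thus
\begin{equation}\label{eq:Q2main}
2Q_{2,c}=|\hat h_c(\xi)|^2\Big(P_c(0)Y_{c,\xi}(g)+Y_{c,-\xi}(P_c\,g^-)\Big)+O\big(\delta Z\|P_c\|/\pi_c\big).
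\end{equation}
The main term is linear in $P_c$. By \eqref{eq:boot} again, it is $O(Z\|P_c\|/\pi_c)$ for any polynomial $P_c$ of degree less than $2m$.

Now fix an active $c$. Let $\lambda(i)$ be either $1$ or $i/W$, and choose
\begin{equation}\label{eq:P}
P(t)=\lambda(t-t_c)\prod_{c'\ne c}(t-t_{c'})^2 .
\end{equation}
Since $W\le\delta|t_{c'}-t_{c''}|$ for all $c'\ne c''$, we have
\begin{equation}\label{eq:Pbounds}
\|P_c-\pi_c\lambda\|=O(\delta\pi_c),\qquad
\|P_{c'}\|=O\Big(\frac{|t_c-t_{c'}|}{W}\cdot\frac{W^2\,\pi_{c'}}{|t_c-t_{c'}|^2}\Big)=O(\delta\pi_{c'})\quad(c'\ne c).
\end{equation}
These bounds explain the weights $\pi_c$ in \eqref{eq:boot}: they make each of the other clusters contribute only $O(\delta Z)$, however unevenly the clusters are spaced. Summing \eqref{eq:Q2main} over the clusters and using \eqref{eq:small}, we obtain
\[
\pi_c|\hat h_c(\xi)|^2\Big(\lambda(0)Y_{c,\xi}(g)+Y_{c,-\xi}(\lambda g^-)\Big)=O(\eta+\delta Z).
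\]
By \eqref{eq:unit}, this is the improved bound for the pairs $(g,g^-)$ and $(0,(l/W)g^-)$. Any pair with $g_1(0)=g_2(0)$ is the sum of $(g_1,g_1^-)$ and $(0,g_2-g_1^-)$. A test function that vanishes at $0$ is $l/W$ times another test function. So the improved bound holds for all pairs, and the claim follows.

We now apply \eqref{eq:boot}, with $Z=\eta$, to three pairs. Write $V(\xi)=Y_{c,\xi}(\omega)$, so that $V(-\xi)=\overline{V(\xi)}$.
\begin{itemize}
\item The pair $(\omega,\omega)$ gives $\operatorname{Re}V(\xi)=O(\eta/A_c^2)$.
\item The pair $(l\omega/W,\,0)$ gives $V'(\xi)=O(W\eta/A_c^2)$.
\item The pair $(g-g(0)\omega,\,0)$ gives $Y_{c,\xi}(g)=g(0)V(\xi)+O(\eta/A_c^2)$.
\end{itemize}
Let $\tau_c=\operatorname{Im}V(\xi_0)$, a real number of size $O(n^d/A_c)$. Then for every test function $g$ and every $\xi$ in the band,
\begin{equation}\label{eq:imag}
Y_{c,\xi}(g)=\ii\sgn(\xi)\,\tau_c\,g(0)+O(n\eta/A_c^2).
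\end{equation}

\subsection{A large third order sum}
Take $\varphi=e_{\xi_0}\omega$, and let $P$ have the form \eqref{eq:P} with $\lambda=1$, centered at an index to be chosen below. Then $\|P_c\|=O(n^{2m})$ for all $c$. Put $(\xi_1,\xi_2,\xi_3)=(-2\xi_0,\xi_0,\xi_0)$, and define
\begin{align*}
\Phi_c(i_1,i_2,i_3)&=P_c(i_1)\,\omega(i_2-i_1)\,\omega(i_3-i_1),\\
\Psi_c(l_1,l_2,l_3)&=\sum_{i_1,i_2,i_3}\Phi_c(i_1+l_1,i_2+l_2,i_3+l_3)\prod_{v=1}^3h_c(i_v)e_{\xi_v}(i_v).
\end{align*}
If one argument of $\Psi_c$ is zero, then $\Psi_c$ vanishes unless the other two are $O(W)$. In this range its derivatives of order $r$ are $O(A_c^3\|P_c\|W^{-r})$, by \eqref{eq:taylor}.

In the sum in \eqref{eq:Q3}, the term $hhh$ gives $\Psi_c(0)$. The term $hss$ gives
\[
\sum_{l_2,l_3}u_c(l_2)u_c(l_3)\,e_{\xi_2}(l_2)e_{\xi_3}(l_3)\,\Psi_c(0,l_2,l_3).
\]
Apply \eqref{eq:imag} first in $l_2$ and then in $l_3$. Both $|\tau_c|$ and the sum of $|u_c|$ over $O(W)$ points are $O(n^d/A_c)$. So the result is $-\tau_c^2\Psi_c(0)$, with an error
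\[
O\Big(A_c^3\|P_c\|\cdot\frac{n^d}{A_c}\cdot\frac{n\eta}{A_c^2}\Big)=O(n^{2m+d+1}\eta)=O(n^{-3a-1}).
\]
In the terms $shs$ and $ssh$, the two frequencies attached to $u_c$ have opposite signs. Each of these terms therefore gives $+\tau_c^2\Psi_c(0)$, with the same error. Adding the four terms and evaluating $\Psi_c(0)$ by \eqref{eq:taylor}, we find
\begin{equation}\label{eq:Q3main}
4Q_{3,c}=(1+\tau_c^2)\Big(P_c(0)\,\hat h_c(-2\xi_0)\,\hat h_c(\xi_0)^2+O\big(\delta A_c^3\|P_c\|\big)\Big)+O(n^{-3a-1}).
\end{equation}

Let $M$ be the maximum of $\pi_c(1+\tau_c^2)A_c^3$ over active $c$, and center $P$ at a maximizing index. By \eqref{eq:unit} and \eqref{eq:Pbounds}, the first term on the right of \eqref{eq:Q3main} has modulus $\Theta(M)$ for this index and $O(\delta M)$ for all others. Since $Q_3=O(\eta)$, it follows that
\[
A_1^3\le M=O(n^{-3a-1}).
\]
This contradicts \eqref{eq:A1}, because $3\gamma j_0<1$. Lemma \ref{lem:merge} is proved.

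\section{Conclusion}\label{sec:concl}
For fixed $k$ and fixed deletion probability, a reference within edit distance $k$ reduces the sample complexity of trace reconstruction to a polynomial of degree $\exp(O(\sqrt{\log k}))$. The Prouhet--Tarry--Escott cancellations that limit power sums of word indicators can be overcome by multiplying indicators at well chosen distances. We have not proved a matching lower bound on the degree. It would also be valuable to make the bound uniform in $k$, and to find a decoder whose running time has a comparable exponent.

\end{document}
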